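# The Local Min-Orthogonal Principle for Continuous Selections and Its Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $L$ be an $n$-dimensional subspace of a Hilbert space and let $p$ be a continuous local $L$-$\perp$ selection of a $C^1$ functional $J$. We prove that $J\circ p$ is $C^1$, with gradient $\langle p(v),v\rangle J'(p(v))$, provided that $n=0$ or $J$ is locally $C^{n,1}$. No differentiability, nondegeneracy or maximality is required of $p$. Hence a point $p(v)\notin L$ is critical for $J$ exactly when $v$ is critical for $J\circ p$. This turns Zhou's orthogonality characterization of saddle points into a criterion on energy values.

The smoothness is sharp. Let $\dim L^\perp\ge2$. For $C^{k,\alpha}$ functionals and $\beta$-Hölder selections, local minimum points of $J\circ p$ with $p(v)\notin L$ always yield critical points if and only if $k+\alpha\ge n+1$ or $\beta(k+\alpha)>1$. In particular, the min-orthogonal principle fails in the generality in which it was first stated. When $J$ is $C^2$ and its Hessian restricted to $L\oplus\mathbb Rv$ is Fredholm, the positive result holds with the nullity in place of $n+1$, and $L$ may be infinite dimensional.

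**Keywords.** Multiple saddle points, local orthogonal selection, local characterization, Morse–Sard theorem

**AMS subject classifications.** 58E05, 58E30, 58C25, 35A15

**Abbreviated title.** The Min-Orthogonal Principle for Continuous Selections

## 1 Introduction

Let $H$ be a real Hilbert space and let $J\in C^1(H,\mathbb R)$ have gradient $J'$. Critical points of $J$ that are not local extrema are called *saddle points*. Since a descent method for $J$ generally misses them, the local minimax method of Li and Zhou [8] and the local min-orthogonal method of Zhou [18] apply descent to a reduced functional.

Fix a closed subspace $L$, and put $S=\{v\in L^\perp:\|v\|=1\}$ and $\{L,v\}=L\oplus\mathbb Rv$. A *local $L$-$\perp$ selection* at $v^*\in S$ is a map $p$, defined near $v^*$ in $S$, such that
$$p(v)\in\{L,v\},\qquad J'(p(v))\perp\{L,v\}.$$
It is a *peak selection* if each $p(v)$ is a local maximum point of $J$ on $\{L,v\}$. We write
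$$\Phi(v)=J(p(v)),\qquad t(v)=\langle p(v),v\rangle,\qquad u^*=p(v^*),$$
so that $|t(v)|=\operatorname{dist}(p(v),L)$. The main characterization in [18] is the following.

**Theorem 1.1.** ([18, Theorem 2.1]) *Let $p$ be continuous at $v^*$. Suppose that $u^*\notin L$, or that $u^*$ is the only value in $L$ taken by $p$ near $v^*$. Then $J'(u^*)=0$ if and only if*
$$J'(u^*)\perp p(v)-p(v^*)\quad\text{for all }v\in S\text{ near }v^*.\tag{1.1}$$

Condition (1.1) involves $J'(u^*)$ itself, whereas the algorithm works by lowering $\Phi$. The two are linked by the *min-orthogonal principle*:

**(MO)** If $u^*\notin L$ and $v^*$ is a local minimum point of $\Phi$, then $J'(u^*)=0$.

For differentiable $p$ this follows from [18, Theorem 2.2]. In [18, Lemma 2.5] it is asserted for every $p$ that is continuous at $v^*$. The argument there neglects a remainder $o(\|p(v)-p(v^*)\|)$ beside a term of order $\|v-v^*\|$. This step needs justification when $p$ is not Lipschitz.

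The difficulty can be avoided under additional structure. Szulkin and Weth [16] prove that $\Phi$ is $C^1$ when $p(v)$ is the unique global maximum point on a half-space. Noris and Verzini [12] and, recently, Chen, Liu, Xie and Yi [3] obtain natural constraints from nondegeneracy of the Hessian in the constrained directions. A double-orthogonal extension of the framework is given by Li, Ji and Zhou [7]. The closest result we know that uses neither maximality nor nondegeneracy is due to Liu, Xie and Yi. They state it for peak selections, but their proof uses only orthogonality.

**Theorem 1.2.** ([9, Lemma 3.2 and Remark 3.3]) *Let $\dim L<\infty$ and $t(v^*)>0$. Suppose that $p$ is Lipschitz, or that $J$ is $C^{1,\alpha}$ and $p$ is $\beta$-Hölder with $\beta(1+\alpha)>1$. Then near $v^*$, along each great circle through $v^*$, the function $\Phi$ is $C^1$ with derivative $t(v)\langle J'(p(v)),\cdot\rangle$.*

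Even for smooth $J$ this requires $\beta>1/2$, which can already fail at a fold or a cusp. Three questions remain.

(1) Can (1.1) be replaced by a condition on $\Phi$ alone when $p$ is merely continuous?

(2) Exactly how much regularity of $J$ and $p$ does (MO) need?

(3) What can be said when $u^*\in L$ is not isolated?

In Section 2 we answer (1) affirmatively when $L=\{0\}$, when $\dim L=n$ and $J$ is $C^{n,1}$, and in a corresponding Fredholm setting. We also weaken the isolation hypothesis of Theorem 1.1. For strict local minima we remove it altogether, under the hypotheses just listed and $\dim L^\perp\ge3$. In Section 3 we answer (2) in the Hölder scale for finite-dimensional $L$, and give counterexamples to [18, Lemma 2.5].

The method comes from the Morse–Sard theory. Lemma 2.1 is a version with a parameter of A. P. Morse's decomposition lemma [11], and Lemma 2.2(b) is the density argument behind Bates' theorem [2]. The key step is Lemma 2.3, whose one-dimensional case is related to Choquet's theorem that a function with zero derivative along a continuous graph is constant on it [4]. The counterexamples to (MO) in Theorem 3.1 use Whitney's arcs of critical points [17], constructed as by Norton [13] and Hajłasz [5].

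## 2 A Local Characterization by Energy Values

Throughout, $p$ is a local $L$-$\perp$ selection at $v^*$. We put $X=\{L,v^*\}$ and $T=X^\perp$, and let $\Pi$ be the orthogonal projection onto $X$. The class $C^{k,\alpha}$, $0<\alpha\le1$, consists of the $C^k$ maps whose $k$-th derivative is locally $\alpha$-Hölder. Except in Lemma 2.1 and in the regularity of derivatives, $k\ge1$.

**Definition 2.1.** An integer $m\ge0$ is a *reduced dimension* at $v^*$ if either

- (D1) $\dim L<\infty$ and $m=\dim L+1$, or
- (D2) $J$ is $C^2$ near $u^*$, the operator $Q=\Pi J''(u^*)|_X$ is Fredholm on $X$, and $m=\dim\ker Q$.

*Condition* (S) holds at $v^*$ if there is a reduced dimension $m$ for which one of the following is true:

- (S1) $m\le1$, or $p$ is Lipschitz near $v^*$;
- (S2) $m\ge2$ and $J$ is $C^{m-1,1}$ near $u^*$;
- (S3) $J$ is $C^{k,\alpha}$ near $u^*$ and $p$ is $\beta$-Hölder near $v^*$, with $\beta(k+\alpha)>1$.

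The implicit function criterion of [18, Section 3] is the case $m=0$. The hypotheses of Theorem 1.2 are the Lipschitz case of (S1) and the case $k=1$ of (S3).

We begin with three lemmas in $\mathbb R^m\times\mathbb R$, whose points are written $(x,s)$. A *sheet* is a $C^1$ map $\Psi(z,s)=(\psi(z,s),s)$ from an open subset of $\mathbb R^d\times\mathbb R$, $0\le d\le m$, into $\mathbb R^m\times\mathbb R$, such that
$$|\psi(z,s)-\psi(z',s')|\ge|z-z'|\tag{2.1}$$
for all points $(z,s)$ and $(z',s')$ of its domain. A composition of sheets is a sheet.

Fix $\alpha\in(0,1]$. For $A\subset\mathbb R^m\times\mathbb R$, let $I_k(A)$ be the set of functions that are $C^{k,\alpha}$ on some open set containing $A$ and vanish on $A$.

**Lemma 2.1.** *Let $m,k\ge0$ and $A\subset\mathbb R^m\times\mathbb R$. There are countably many sheets $\Psi_i$, and subsets $B_i$ of their domains, such that $A=\bigcup_i\Psi_i(B_i)$ and, for all $g\in I_k(A)$ and $(z,s)\in B_i$,*
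$$g(\Psi_i(z',s))=O(|z'-z|^{k+\alpha})\quad\text{as }z'\to z.\tag{2.2}$$

**Proof.** We use induction on $m+k$. If $m=0$ or $k=0$, the identity map suffices. Otherwise let
$$A'=\{a\in A:\nabla_xg(a)=0\text{ for all }g\in I_k(A)\}.$$
Apply the induction hypothesis to $A'$ and $k-1$. If $g\in I_k(A)$, then $\partial_{x_j}g\in I_{k-1}(A')$ for every $j$. The resulting sheets therefore satisfy $\nabla_xg(\Psi_i(z',s))=O(|z'-z|^{k-1+\alpha})$ at each $(z,s)\in B_i$. Since $D_z\psi_i$ is locally bounded, integration along the segment from $z$ to $z'$ gives (2.2).

Now let $a\in A\setminus A'$. After relabeling coordinates, $\partial_{x_m}g_0(a)\ne0$ for some $g_0\in I_k(A)$. By the implicit function theorem, $a$ has an open neighborhood $V$ such that $A\cap V$ lies in the image of a $C^{k,\alpha}$ sheet
$$\Theta(\hat x,s)=(\hat x,\theta(\hat x,s),s),\qquad\hat x\in\mathbb R^{m-1}.$$
Put $\hat A=\Theta^{-1}(A\cap V)$. Then $g\circ\Theta\in I_k(\hat A)$ for every $g\in I_k(A)$. Apply the induction hypothesis to $\hat A\subset\mathbb R^{m-1}\times\mathbb R$ and $k$, and compose the resulting sheets with $\Theta$. This decomposes $A\cap V$ as required. Countably many such sets $V$ cover $A\setminus A'$. ∎

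**Lemma 2.2.** *Let $E\subset\mathbb R^m$ be bounded and $Y:E\to\mathbb R$. Then $Y(E)$ has measure zero in each of the following cases, the inequalities being assumed for all $x,x'\in E$.*

*(a) $E$ lies in a Lipschitz image of $[0,1]$, and $|Y(x)-Y(x')|\le\omega(|x-x'|)|x-x'|$, where $\omega$ is nondecreasing and $\omega(0+)=0$.*

*(b) $m\ge2$ and $|Y(x)-Y(x')|\le C|x-x'|^m$.*

*(c) $E$ lies in a $\beta$-Hölder image of $[0,1]$, and $|Y(x)-Y(x')|\le C|x-x'|^r$ with $\beta r>1$.*

**Proof.** In (a) and (c), divide $[0,1]$ into $N$ equal intervals. This covers $Y(E)$ by $N$ sets of diameter $o(1/N)$.

In (b), extend $Y$ by continuity, so that $E$ is compact. For every cube $K$ we have $\operatorname{diam}Y(E\cap K)\le Cm^{m/2}|K|$. Hence null subsets of $E$ have null images.

Fix a bounded open set $O\supset E$ and an integer $N\ge1$. Every sufficiently small closed cube $K$ centered at a density point of $E$ lies in $O$, and each of its $N^m$ congruent subcubes meets $E$. Any two points of $E\cap K$ can then be joined by a chain in $E$ of at most $N$ steps, consecutive points lying in equal or touching subcubes. Thus
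$$\operatorname{diam}Y(E\cap K)\le C(2\sqrt m)^mN^{1-m}|K|.$$
By Vitali's theorem, countably many disjoint cubes of this kind cover almost all of $E$. So $|Y(E)|\le C(2\sqrt m)^mN^{1-m}|O|$, and we let $N\to\infty$. ∎

The next lemma is a mean value inequality along a family of critical points. In its case (b), and for $m=1$, the family need not even be continuous.

**Lemma 2.3.** *Let $m\ge1$, let $\Omega\subset\mathbb R^m\times\mathbb R$ be open, and let $f\in C^1(\Omega)$. Let $x:[0,1]\to\mathbb R^m$ satisfy $(x(s),s)\in\Omega$ and $\nabla_xf(x(s),s)=0$, and suppose that $h(s)=f(x(s),s)$ is continuous. Assume one of the following:*

*(a) $m=1$, or $x$ is Lipschitz;*

*(b) $m\ge2$ and $f$ is $C^{m-1,1}$;*

*(c) $f$ is $C^{k,\alpha}$ and $x$ is $\beta$-Hölder, with $\beta(k+\alpha)>1$.*

*Then*
$$h(1)-h(0)\le\sup_{0\le s\le1}(\partial_sf)(x(s),s).\tag{2.3}$$

**Proof.** We may assume that the supremum is finite. Subtract $\lambda s$ from $f$, where $\lambda$ is any larger number. It then suffices to prove $h(1)\le h(0)$ when $\partial_sf<0$ at every point $(x(s),s)$.

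Suppose that $h(1)>h(0)$, and let
$$\Sigma=\{s\in(0,1]:h(\sigma)<h(s)\text{ for all }0\le\sigma<s\}.$$
The function $h$ is strictly increasing on $\Sigma$. By continuity, the first time at which $h$ reaches a given level in $(h(0),h(1)]$ belongs to $\Sigma$. Hence $h(\Sigma)$ contains an interval. We obtain a contradiction by showing that $h(\Sigma)$ is null.

Consider (b) and (c), taking $k=m-1$ and $\alpha=1$ in (b). Put $r=k+\alpha$ and $A=\{(x(s),s):s\in\Sigma\}$. Each $\partial_{x_j}f$ lies in $I_{k-1}(A)$. Apply Lemma 2.1 to $A$ and $k-1$, and fix one of the resulting pairs $(\Psi,B)$.

The function $\tilde f=f\circ\Psi$ is $C^1$ on an open set containing $B$. Let $(z,s)\in B$. Since $\nabla_xf$ vanishes at $\Psi(z,s)$, the chain rule gives
$$\partial_s\tilde f(z,s)=(\partial_sf)(\Psi(z,s))<0.$$
Also, (2.2) gives $\nabla_z\tilde f(z',s)=O(|z'-z|^{r-1})$, and so $\tilde f(z',s)-\tilde f(z,s)=O(|z'-z|^r)$. There are therefore an open ball $D\ni z$ and an open interval $I\ni s$, both with rational data, and an integer $j\ge1$, such that $\tilde f$ is defined on $D\times I$ and
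$$\partial_s\tilde f<0\ \text{ on }D\times I,\qquad\tilde f(z',s)-\tilde f(z,s)\le j|z'-z|^r\ \text{ for all }z'\in D.\tag{2.4}$$

There are only countably many triples $(D,I,j)$. Suppose that $(z,s),(z',s')\in B$ admit the same triple and that $s<s'$. Using in turn the definition of $\Sigma$, the two parts of (2.4), and (2.1), we get
$$\begin{aligned}0<h(s')-h(s)&=\tilde f(z',s')-\tilde f(z,s)\le\tilde f(z',s)-\tilde f(z,s)\\&\le j|z'-z|^r\le j|x(s')-x(s)|^r.\end{aligned}\tag{2.5}$$
Thus $\Sigma$ is a countable union of sets $\Sigma'$ on each of which
$$|h(s')-h(s)|\le j|x(s')-x(s)|^r$$
for some $j$. Subdividing, we may assume that each $E=x(\Sigma')$ is bounded. The formula $Y(x(s))=h(s)$ defines a function on $E$ to which Lemma 2.2(b) or (c) applies. Hence every $h(\Sigma')$ is null.

In case (a), cover $A$ by countably many boxes $D\times I$ with compact closure in $\{\partial_sf<0\}$. On each box, let $\omega$ be the modulus of continuity of $\nabla_xf$. The computation (2.5), with $\Psi$ the identity, gives
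$$0<h(s')-h(s)\le\omega(|x(s')-x(s)|)\,|x(s')-x(s)|.$$
Lemma 2.2(a) now applies, since a bounded subset of $\mathbb R$ lies in a segment. ∎

We next introduce coordinates. For $x\in X$ and $\xi\in T$, put
$$\rho(\xi)=\sqrt{1+\|\xi\|^2},\qquad v(\xi)=\frac{v^*+\xi}{\rho(\xi)},\qquad U(x,\xi)=x+\langle x,v^*\rangle\xi,\qquad F=J\circ U.$$
The map $\xi\mapsto v(\xi)$ parametrizes a neighborhood of $v^*$ in $S$. For fixed $\xi$, the map $U(\cdot,\xi)$ is a linear isomorphism from $X$ onto $\{L,v(\xi)\}$, with inverse $\Pi$. Hence
$$J'(U(x,\xi))\perp\{L,v(\xi)\}\iff\nabla_xF(x,\xi)=0.\tag{2.6}$$
With $x(\xi)=\Pi p(v(\xi))$ and $\varphi(\xi)=\Phi(v(\xi))$, we have $\varphi(\xi)=F(x(\xi),\xi)$, $\nabla_xF(x(\xi),\xi)=0$, and
$$q(\xi):=(\nabla_\xi F)(x(\xi),\xi)=\frac{t(v(\xi))}{\rho(\xi)}\,(\mathrm{Id}-\Pi)J'(p(v(\xi))).\tag{2.7}$$

**Theorem 2.1.** *Suppose that $p$ is continuous at $v^*$, that $\Phi$ is continuous near $v^*$, and that (S) holds at $v^*$. Then $\Phi$ is Fréchet differentiable at $v^*$ and $\nabla\Phi(v^*)=t(v^*)J'(u^*)$. If $p$ is continuous near $v^*$, then $\Phi$ is $C^1$ near $v^*$ and*
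$$\nabla\Phi(v)=t(v)\,J'(p(v)).\tag{2.8}$$

**Proof.** We first find a function $G$ near $(0,0)\in\mathbb R^m\times T$, and a map $z(\xi)$ tending to $z(0)=0$ as $\xi\to0$, such that for small $\xi$
$$\varphi(\xi)=G(z(\xi),\xi),\qquad\nabla_zG(z(\xi),\xi)=0,\qquad(\nabla_\xi G)(z(\xi),\xi)=q(\xi).\tag{2.9}$$
Moreover, $G$ will be $C^1$, and $C^{k,\alpha}$ if $J$ is $C^{k,\alpha}$ near $u^*$. The map $z$ will inherit any Hölder or Lipschitz condition on $p$.

Under (D1), take $G(z,\xi)=F(u^*+z,\xi)$ and $z(\xi)=x(\xi)-u^*$.

Under (D2), we use the Lyapunov–Schmidt reduction. The Hessian of $F(\cdot,0)$ at $u^*$ is the self-adjoint Fredholm operator $Q$. Write $X=K\oplus R$ orthogonally, with $K=\ker Q\cong\mathbb R^m$, so that $Q$ is invertible on $R$. By the implicit function theorem, the equation
$$P_R\nabla_xF(u^*+z+y,\xi)=0,\qquad z\in K,\ y\in R,$$
has a unique small solution $y=\eta(z,\xi)$, and $\eta$ is $C^1$. Put $G(z,\xi)=F(u^*+z+\eta(z,\xi),\xi)$. Then
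$$\nabla G(z,\xi)=(P_K\nabla_xF,\nabla_\xi F)(u^*+z+\eta(z,\xi),\xi).$$
So $G$ is $C^2$, hence $C^{1,\alpha}$. If $J$ is $C^{k,\alpha}$ with $k\ge2$, then $\eta$ and $\nabla G$ are $C^{k-1,\alpha}$, so $G$ is $C^{k,\alpha}$. Put $z(\xi)=P_K(x(\xi)-u^*)$. Since $x(\xi)\to u^*$, uniqueness gives $x(\xi)=u^*+z(\xi)+\eta(z(\xi),\xi)$ for small $\xi$. This proves (2.9).

Now take $\xi_0,\xi_1$ in a small ball about $0$, and put $\xi_s=\xi_0+s(\xi_1-\xi_0)$. Apply Lemma 2.3 to $f(z,s)=G(z,\xi_s)$ and the map $s\mapsto z(\xi_s)$. If $m=0$, use the ordinary mean value theorem instead. We obtain
$$\varphi(\xi_1)-\varphi(\xi_0)\le\sup_{0\le s\le1}\langle q(\xi_s),\xi_1-\xi_0\rangle.$$
Exchanging $\xi_0$ and $\xi_1$ gives the corresponding lower bound. Therefore
$$|\varphi(\xi_1)-\varphi(\xi_0)-\langle q(\xi_0),\xi_1-\xi_0\rangle|\le\|\xi_1-\xi_0\|\sup_{0\le s\le1}\|q(\xi_s)-q(\xi_0)\|.$$
So $\varphi$ is Fréchet differentiable, with gradient $q$, at every point of the ball where $q$ is continuous. By (2.7), this includes every point where $p\circ v$ is continuous.

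Finally, $J'(p(v))$ belongs to $\{L,v\}^\perp$, the tangent space of $S$ at $v$. For $\zeta\in T$, the vector $Dv(\xi)\zeta-\zeta/\rho(\xi)$ is parallel to $v(\xi)$. Thus, at $v=v(\xi)$,
$$\langle t(v)J'(p(v)),Dv(\xi)\zeta\rangle=\langle q(\xi),\zeta\rangle,$$
which gives both gradient formulas. ∎

We can now state the characterization.

**Theorem 2.2.** *Suppose that $p$ is continuous at $v^*$, that $\Phi$ is continuous near $v^*$, that (S) holds at $v^*$, and that $u^*\notin L$. The following are equivalent:*

*(i) $J'(u^*)=0$;*

*(ii) the orthogonality condition (1.1) holds;*

*(iii) $\Phi(v)-\Phi(v^*)=o(\|v-v^*\|)$ as $v\to v^*$;*

*(iv) $\limsup_{s\downarrow0}\,[\Phi(v(sd))-\Phi(v^*)]/s\ge0$ for every $d\in T$.*

*In particular, (MO) holds.*

**Proof.** Theorem 1.1 gives (i)$\iff$(ii). Theorem 2.1 gives (i)$\Rightarrow$(iii), and (iii) implies (iv). For $d=-t(v^*)J'(u^*)$, Theorem 2.1 shows that the limit in (iv) equals $-t(v^*)^2\|J'(u^*)\|^2$. Since $t(v^*)\ne0$, (iv) implies (i). ∎

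The next theorem allows $u^*\in L$. Part (a) needs only $J\in C^1$ and contains both cases of Theorem 1.1. Part (b) needs no isolation or U-turn hypothesis of the kind used in [18, Theorem 2.3].

**Theorem 2.3.** *(a) Let $p$ be continuous at $v^*$ and take at most countably many values in $L$ on some neighborhood of $v^*$. Then $J'(u^*)=0$ if and only if (1.1) holds.*

*(b) Let $p$ be continuous near $v^*$, and let (S) hold at $v^*$. Then $J'(u^*)=0$ in each of the following cases:*

- *$\dim L^\perp\ge3$ and $v^*$ is an isolated point of the level set $\{\Phi=\Phi(v^*)\}$, for instance a strict local minimum point;*
- *$\dim L^\perp=\infty$ and this level set meets some neighborhood of $v^*$ in a relatively compact set.*

**Proof.** Necessity in (a) is obvious. For the rest, suppose that $J'(u^*)=c\nu$ with $c>0$ and $\nu\in T$ a unit vector.

(a) Put $u_s=p(v(s\nu))$. For small $s\ne0$, (1.1) gives $s\,t(v(s\nu))=0$, so $u_s\in L$. Also $J'(u_s)\perp v^*+s\nu$ and $\langle J'(u_s),\nu\rangle\to c$. Hence
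$$s=-\frac{\langle J'(u_s),v^*\rangle}{\langle J'(u_s),\nu\rangle}$$
for small $s$. So $s\mapsto u_s$ is injective, and $p$ takes uncountably many values in $L$ in every neighborhood of $v^*$. This is a contradiction.

(b) Put $b(\xi)=(\mathrm{Id}-\Pi)J'(p(v(\xi)))$. Choose $\delta>0$ such that, for $\|\xi\|\le2\delta$, Theorem 2.1 applies and $\|b(\xi)-c\nu\|\le c/2$. For $e\in T$ with $e\perp\nu$ and $\|e\|\le\delta$, consider
$$\lambda'(s)=-\frac{\langle b(se+\lambda\nu),e\rangle}{\langle b(se+\lambda\nu),\nu\rangle},\qquad\lambda(0)=0.$$
The right side is continuous on $[0,1]\times[-\delta,\delta]$ and bounded there by $\|e\|$. Peano's theorem gives a solution on $[0,1]$ with $|\lambda|\le\|e\|$.

By (2.7), $\nabla\varphi$ is a scalar multiple of $b$. Hence $\varphi(se+\lambda(s)\nu)$ is constant in $s$, and
$$\varphi(e+\lambda(1)\nu)=\varphi(0),\qquad|\lambda(1)|\le\|e\|.$$
Thus every neighborhood of $0$ in the level set $\{\varphi=\varphi(0)\}$ projects onto a neighborhood of $0$ in $T\cap\nu^\perp$. That space is nonzero in the first case and infinite dimensional in the second. Both cases give a contradiction. ∎

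The restrictions in (b) cannot simply be dropped. Take $L=\{0\}$, $e\ne0$, $J(u)=\langle e,u\rangle-\|u\|^2/2$ and $p(v)=\langle e,v\rangle v$. Every unit vector $v^*\perp e$ minimizes $\Phi(v)=\langle e,v\rangle^2/2$, and the minimum is locally strict if $\dim H=2$. Yet $J'(p(v^*))=e$.

Theorem 2.1 also justifies the stepsize rule of [18, Lemma 2.4], in a locally uniform form.

**Corollary 2.1.** *Let $p$ be continuous near $v^*$, let (S) hold at $v^*$, and let $u^*\notin L$ and $J'(u^*)\ne0$. Fix $0<\lambda<1$. For $v$ near $v^*$, put $d=-J'(p(v))$ and $v_s=(v+sd)/\|v+sd\|$. There is $s_0>0$ such that*
$$\Phi(v_s)-\Phi(v)<-\lambda\,s\,t(v)\|d\|^2$$
*whenever $\|v-v^*\|<s_0$, $|s|<s_0$ and $s\,t(v)>0$.*

**Proof.** By (2.8),
$$\frac{d}{ds}\Phi(v_s)=\frac{t(v_s)\langle J'(p(v_s)),d\rangle}{\|v+sd\|}.$$
The ratio of this expression to $-t(v)\|d\|^2$ tends to $1$ as $(v,s)\to(v^*,0)$. Integrate in $s$. ∎

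**Example 2.1.** Let $H=\mathbb R^2$, $L=\{0\}$ and $v^*=(1,0)$. With $a=x-1$, let $J(x,y)=F(x,y/x)$ near $v^*$, where
$$F(x,\xi)=\tfrac17a^7-\tfrac12\xi a^4+\xi^2a+\xi^2.$$
Since $\partial_xF=(a^3-\xi)^2$, the selection is $x(\xi)=1+\xi^{1/3}$. Every selected point is an inflection point on its line, and the Hölder exponent of $p$ is only $1/3$. So the maximality, nondegeneracy and Hölder hypotheses recalled in Section 1 all fail. Condition (S1) holds, and the strict local minimum of $\varphi(\xi)=\xi^2+\frac9{14}\xi^{7/3}$ at $0$ yields the degenerate saddle point $(1,0)$.

**Example 2.2.** On $H_0^1(\Omega)$, with $\Omega\subset\mathbb R^N$ bounded, let
$$J(u)=\int_\Omega\big(\tfrac12|\nabla u|^2-W(u)\big).$$
Assume $W\in C^2$ and $|W''(\tau)|\le C(1+|\tau|^{\sigma-2})$ for a subcritical exponent $\sigma>2$. Then $J$ is $C^2$ and $J''(u)$ is a compact perturbation of the identity. So (D2) applies to every closed $L$. Condition (S) holds whenever $\dim\ker Q\le2$, in particular whenever $\dim L\le1$. If $W$ is a polynomial of subcritical degree, it holds for every $L$ and every degree of degeneracy.

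## 3 Smoothness Required of $J$ and $p$

Assume $\dim L^\perp\ge2$, and fix $v^*\in S$ and a unit vector $e\in T$. Choose $\chi\in C_c^\infty(\mathbb R)$ with $\chi(\tau)=1/\tau$ on $[1/2,2]$. For $g\in C^1(X)$, define
$$J_g(x+y)=g(x)+\chi(\langle x,v^*\rangle)\langle e,y\rangle,\qquad x\in X,\ y\in T.$$
This functional is $C^{k,\alpha}$ or $C^\infty$ whenever $g$ is.

**Lemma 3.1.** *For small $\xi\in T$, let $x(\xi)$ be a critical point of $g$. Suppose that $x(\xi)\to x(0)$ as $\xi\to0$ and that $\langle x(0),v^*\rangle=1$. Then $p(v(\xi))=U(x(\xi),\xi)$ defines a local $L$-$\perp$ selection of $J_g$, continuous at $v^*$, with*
$$u^*=x(0)\notin L,\qquad J_g'(u^*)=e\ne0,\qquad\varphi(\xi)=g(x(\xi))+\langle e,\xi\rangle.$$

**Proof.** When $\langle x,v^*\rangle\in(1/2,2)$, we have $F(x,\xi)=g(x)+\langle e,\xi\rangle$. Apply (2.6), and note that $J_g'(x(0))=\nabla g(x(0))+\chi(1)e=e$. ∎

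We use two published results.

- *Assouad's theorem* [1, Proposition 4.4]. If $1<r<m$, there is a map $\gamma:[-1,1]\to\mathbb R^m$ with
$$C^{-1}|a-b|^{1/r}\le|\gamma(a)-\gamma(b)|\le C|a-b|^{1/r}.\tag{3.1}$$
- *Whitney's extension theorem* [15, Chapter VI, Theorem 4], in a special case. If $E\subset\mathbb R^m$ is compact and $|Y(x)-Y(x')|\le C|x-x'|^{k+\alpha}$ on $E$, then $Y$ has a $C^{k,\alpha}$ extension to $\mathbb R^m$ whose derivatives of orders $1,\dots,k$ vanish on $E$.

Below the threshold of Section 2, the reduced energy can be prescribed at will.

**Theorem 3.1.** *Let $\dim L=n<\infty$, $\dim L^\perp\ge2$, and $1<r=k+\alpha<n+1$. There is $J\in C^{k,\alpha}(H)$ with $J'(v^*)\ne0$ and the following property. Every function $\Phi_0$ that is continuous near $v^*$ in $S$ and vanishes at $v^*$ equals $J\circ p$ near $v^*$, for some continuous local $L$-$\perp$ selection $p$ with $p(v^*)=v^*$. If $\Phi_0$ is Lipschitz, then $p$ can be taken $(1/r)$-Hölder.*

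**Proof.** Identify $X$ with $\mathbb R^{n+1}$. Take $\gamma$ as in (3.1), translated so that $\gamma(0)=v^*$. Since $|a-b|\le C^r|\gamma(a)-\gamma(b)|^r$, Whitney's theorem gives $g\in C^{k,\alpha}(X)$ with
$$g(\gamma(a))=a,\qquad\nabla g(\gamma(a))=0.$$
Let $J=J_g$, and apply Lemma 3.1 to
$$x(\xi)=\gamma\big(\Phi_0(v(\xi))-\langle e,\xi\rangle\big).\tag{3.2}$$
Then $\varphi(\xi)=\Phi_0(v(\xi))$. The regularity of $p$ follows from (3.1) and (3.2). ∎

**Theorem 3.2.** *Let $\dim L=n<\infty$, $\dim L^\perp\ge2$, $k\ge1$ and $\alpha,\beta\in(0,1]$. Then (MO) holds*

*(a) for all $J\in C^1$ and all continuous selections if and only if $n=0$;*

*(b) for all $J\in C^{k,\alpha}$ and all continuous selections if and only if $k+\alpha\ge n+1$;*

*(c) for all $J\in C^{k,\alpha}$ and all $\beta$-Hölder selections if and only if $k+\alpha\ge n+1$ or $\beta(k+\alpha)>1$.*

**Proof.** Each stated condition implies (S) with $m=n+1$, so sufficiency follows from Theorem 2.2. For necessity, apply Theorem 3.1 with $\Phi_0(v)=\|v-v^*\|^2$. In (a), take $r=3/2$. In (c), note that a $(1/r)$-Hölder map is locally $\beta$-Hölder when $\beta r\le1$. ∎

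The next two examples concern the remaining hypotheses of Theorem 2.2.

**Example 3.1.** *Continuity of $\Phi$ near $v^*$ cannot be omitted, even for $J\in C^\infty$ and $L=\{0\}$.* Define
$$g((1+a)v^*)=\exp(-1/a^2)\sin^2(1/a)\quad(a\ne0),\qquad g(v^*)=0.$$
For $j\ge1$, let $a_j$ be a maximum point of this function on $[\frac1{(j+1)\pi},\frac1{j\pi}]$, and let $c_j>0$ be the maximum value. The points $(1+a_j)v^*$ and $v^*$ are critical for $g$, and $a_j,c_j\to0$.

For small $\xi\ne0$, let $j(\xi)$ be the largest $j$ with $c_j\ge2\|\xi\|$. Then $j(\xi)\to\infty$ as $\xi\to0$. Apply Lemma 3.1 with $x(\xi)=(1+a_{j(\xi)})v^*$ and $x(0)=v^*$. The selection is continuous at $v^*$, and $\varphi(\xi)\ge\|\xi\|>0=\varphi(0)$ for $\xi\neq0$. Yet $J_g'(u^*)=e$.

**Example 3.2.** *A finite reduced dimension cannot be omitted, even if $J$ is analytic near $u^*$ and $p$ is Hölder.* This example is in the spirit of Kupka's [6]. Let $L=W^{1/4,2}(0,1)$, which embeds in $L^4(0,1)$, and let $H=L\oplus\mathbb R^2$. On $X$ define the continuous polynomial
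$$g(w+\tau v^*)=\int_0^1(3w^2-2w^3)-\tfrac12,\qquad w\in L.$$
The indicator function of an interval of length $\ell$ has $W^{1/4,2}$-norm $O(\ell^{1/4})$. So $\gamma(a)=v^*+\mathbf 1_{(0,1/2+a)}$, $|a|\le1/4$, is a $(1/4)$-Hölder arc. It consists of critical points of $g$, because $6w(1-w)=0$ for an indicator function $w$, and $g(\gamma(a))=a$. Formula (3.2) with $\Phi_0(v)=\|v-v^*\|^2$ gives a $(1/4)$-Hölder selection for which (MO) fails.

In contrast with Example 3.1, continuity at the single point $v^*$ does suffice for analytic functionals when $L$ is finite dimensional.

**Theorem 3.3.** *Let $\dim L<\infty$, let $J$ be real analytic near $u^*$, and let $p$ be continuous at $v^*$. Then, for every $d\in T$,*
$$\lim_{s\downarrow0}\frac{\Phi(v(sd))-\Phi(v^*)}{s}=t(v^*)\langle J'(u^*),d\rangle.$$
*In particular, (MO) holds.*

**Proof.** The function
$$f(z,s)=F(u^*+z,sd)-J(u^*)-s\langle q(0),d\rangle$$
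is analytic near $(0,0)\in X\times\mathbb R$, and $f(0,0)=\partial_sf(0,0)=0$. Suppose that the limit formula fails. Then, for some $\varepsilon>0$, the origin lies in the closure of the semianalytic set
$$Z=\{(z,s):\nabla_zf=0,\ s>0,\ f^2\ge\varepsilon^2s^2\}.$$
The curve selection lemma [10] gives an analytic arc $(z(\theta),s(\theta))$ that starts at the origin and lies in $Z$ for small $\theta>0$. For such $\theta$ we have $s'(\theta)>0$ and
$$\frac{d}{d\theta}f(z(\theta),s(\theta))=(\partial_sf)\,s'(\theta),$$
where $\partial_sf\to0$ as $\theta\to0$. Hence $f=o(s)$ along the arc, contradicting the definition of $Z$. Taking $d=-t(v^*)J'(u^*)$ proves (MO). ∎

**Remark 3.1.** Theorem 3.1 and Example 3.1 each show that [18, Lemma 2.5] needs additional hypotheses. They do not affect Theorem 1.1. The selections in them are not peak selections, so they also do not contradict the local minimax theorem of [8].

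Continuity of $p$ is often easy to verify. Suppose that $\dim L<\infty$ and that, for each $v$ near $v^*$, a fixed closed bounded set contains exactly one $u\in\{L,v\}$ with $J'(u)\perp\{L,v\}$. Then compactness and the closed graph property [18, Lemma 2.1] make this selection continuous near $v^*$. If also $L=\{0\}$ or $J$ is $C^{\dim L,1}$, Theorem 2.1 shows that $\Phi$ is $C^1$ there, however degenerate the selected points may be. The same conclusion allows smooth critical point theory on $S$, as in [14], to be applied locally to $\Phi$.

## References

[1] P. Assouad, Plongements lipschitziens dans $\mathbb R^n$, *Bull. Soc. Math. France*, 111(1983), 429–448.

[2] S. M. Bates, Toward a precise smoothness hypothesis in Sard's theorem, *Proc. Amer. Math. Soc.*, 117(1993), 279–283.

[3] Z. Chen, W. Liu, Z. Xie and W. Yi, Generalized Nehari manifold optimization for high-index saddle points with applications to indefinite elliptic problems, arXiv:2612.14746.

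[4] G. Choquet, L'isométrie des ensembles dans ses rapports avec la théorie du contact et la théorie de la mesure, *Mathematica (Timişoara)*, 20(1944), 29–64.

[5] P. Hajłasz, Whitney's example by way of Assouad's embedding, *Proc. Amer. Math. Soc.*, 131(2003), 3463–3467.

[6] I. Kupka, Counterexample to the Morse–Sard theorem in the case of infinite-dimensional manifolds, *Proc. Amer. Math. Soc.*, 16(1965), 954–957.

[7] M. Li, B. Ji and J. Zhou, Local min-orthogonal principle and its applications for solving multiple solution problems, *Electron. J. Differential Equations*, Special Issue 02 (2023), 175–192.

[8] Y. Li and J. Zhou, A minimax method for finding multiple critical points and its applications to semilinear PDEs, *SIAM J. Sci. Comput.*, 23(2001), 840–865.

[9] W. Liu, Z. Xie and W. Yi, Normalized Wolfe-Powell-type local minimax method for finding multiple unstable solutions of nonlinear elliptic PDEs, arXiv:2108.05102.

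[10] S. Łojasiewicz, *Ensembles semi-analytiques*, IHÉS notes, 1965.

[11] A. P. Morse, The behavior of a function on its critical set, *Ann. of Math.*, 40(1939), 62–70.

[12] B. Noris and G. Verzini, A remark on natural constraints in variational methods and an application to superlinear Schrödinger systems, arXiv:1112.3159.

[13] A. Norton, Functions not constant on fractal quasi-arcs of critical points, *Proc. Amer. Math. Soc.*, 106(1989), 397–405.

[14] M. Struwe, *Variational Methods*, Springer, 1996.

[15] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton Univ. Press, 1970.

[16] A. Szulkin and T. Weth, The method of Nehari manifold, in *Handbook of Nonconvex Analysis and Applications*, International Press, 2010, 597–632.

[17] H. Whitney, A function not constant on a connected set of critical points, *Duke Math. J.*, 1(1935), 514–517.

[18] J. Zhou, A local min-orthogonal method for finding multiple saddle points, *J. Math. Anal. Appl.*, 291(2004), 66–76. Statement numbers refer to the preprint version.
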